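# Moments of random correlation matrices via a one-step C-vine recursion

Claude

*Autonomous unpublished manuscript*

**MSC:** primary 62H20; secondary 62E15

**Keywords:** Beta distribution; Jensen's inequality; Partial correlation vine; Random affine recursion

## Abstract

Joe and Kurowicka (2026) found the first two moments of each entry of a random correlation matrix whose C-vine partial correlations are independent, with one distribution per tree. They also gave the condition for a common mean, and two inequalities that govern this condition for Beta distributions. Short, self-contained proofs of these results are given here. The moments come from squaring a two-term identity, which also yields an explicit condition for all correlations to share their first two moments. The first inequality follows from the non-negativity of a variance. The second, for Beta$(a,b)$ on $(0,1)$, follows from one application of Jensen's inequality. It is obtained for all $a>0$ and $b\ge 1$, a larger range than was proved before.

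## 1. Introduction

Write $\mathcal R_d$ for the set of positive definite correlation matrices of order $d\ge2$. A matrix in $\mathcal R_d$ is determined by its C-vine partial correlations

$$p_{kj}=\rho_{kj;1\ldots k-1},\qquad 1\le k<j\le d,$$

which vary freely in $(-1,1)$. The parameters $p_{k,k+1},\ldots,p_{kd}$ form tree $k$, and those of tree 1 are ordinary correlations. For vines and this parametrization, see [1,2]. In [3,4], independent symmetric Beta partial correlations are used to generate the LKJ distribution, under which every correlation has mean zero.

In [5], Joe and Kurowicka keep the independence and allow an arbitrary distribution $F_k$ in tree $k$. They treat distributions on $(-1,1)$ as Case 1 and distributions on $(0,1)$ as Case 2. No statement in [5] is labelled as a theorem, so we take its main result to consist of all of the following:

- (A) formulas for the first and second moments of each correlation, before and after a random permutation [5, Section 3];
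- (B) the recursion for the means of the $F_k$ that gives all correlations the same mean [5, Eqs. (6)–(7)];
- (C) two inequalities for the multiplier in this recursion when the $F_k$ are Beta distributions [5, Propositions 1 and 2].

The derivation in [5] writes a correlation in row $\ell$ as a sum of $\ell$ products, whose square has $\ell(\ell+1)/2$ terms. The square is expanded for rows 2, 3 and 4, and the general formula is inferred from the pattern. The first inequality is proved by evaluating a Beta integral and applying Gautschi's inequality for the gamma function. The second is reduced to a comparison of two quartic polynomials. We know of no other derivation of (A)–(C). The later article [6] refers to the moment recursions, but its own analysis concerns the LKJ family.

In this article, expectations are taken one tree at a time, so the sum of $\ell$ products is never formed. The ingredients are classical. The identity linking consecutive trees is Yule's [7]. It is also the starting point in [5], and its relation to projections and Cholesky factors is described in [8]. Computing moments recursively from a relation $Z=B+AZ'$, with $Z'$ independent of $(A,B)$, is standard for stochastic difference equations; see [9]. Our contribution is to apply this device to the C-vine, and to prove (C) by convexity. No result of [5] is used.

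Section 2 derives the one-step identity from the definition of partial correlation. Section 3 proves (A) and (B), and Section 4 proves (C). Section 5 applies the second-moment condition to Beta distributions, and Section 6 is a discussion. A supplementary monotonicity result is in the Appendix.

## 2. One step of the partial correlation C-vine

This section recalls, with proofs, the standard facts about the parametrization that are needed.

A matrix in $\mathcal R_d$ is the Gram matrix of linearly independent unit vectors $v_1,\ldots,v_d$. For $k\le j$, let $u_j^k$ be the component of $v_j$ orthogonal to $v_1,\ldots,v_{k-1}$, scaled to unit length. By definition, $\rho_{\ell j;1\ldots k-1}=\langle u_\ell^k,u_j^k\rangle$. Put $e_k=u_k^k$. For $j>k$, splitting off the component of $u_j^k$ along $e_k$ gives

$$u_j^k=p_{kj}\,e_k+\sqrt{1-p_{kj}^2}\;u_j^{k+1},\qquad u_j^{k+1}\perp e_k. \tag{1}$$

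Taking inner products gives Yule's identity: for $k<\ell<j$,

$$\rho_{\ell j;1\ldots k-1}=p_{k\ell}\,p_{kj}+\sqrt{1-p_{k\ell}^2}\sqrt{1-p_{kj}^2}\;\rho_{\ell j;1\ldots k}. \tag{2}$$

Applied for $k=\ell-1,\ldots,1$, this shows that the parameters determine the matrix, and that positive parameters give positive correlations.

Every array $(p_{kj})$ with entries in $(-1,1)$ occurs. Indeed, let $e_1,\ldots,e_d$ be orthonormal, set $u_j^j=e_j$, and define $u_j^{j-1},\ldots,u_j^1$ by (1). Each $u_j^k$ is a unit vector in the span of $e_k,\ldots,e_j$ with a positive $e_j$-coordinate. Hence the vectors $v_j=u_j^1$ are linearly independent, and the first $k-1$ of them span the same space as $e_1,\ldots,e_{k-1}$. The component of $v_j$ orthogonal to this space is a positive multiple of $u_j^k$, so the Gram matrix has the prescribed parameters.

## 3. First and second moments

In this section the parameters are random, and capital letters are used: $P_{kj}=R_{kj;1\ldots k-1}$. For $X\sim F_k$, the notation of [5] is

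$$\mu_k=\mathrm E(X),\quad \nu_k=\mathrm E(X^2),\quad \gamma_k=\mathrm E\big(\sqrt{1-X^2}\big),\quad \eta_k=\mathrm E\big(X\sqrt{1-X^2}\big).$$

Since $|X|<1$, we have $\gamma_k>0$ and $\nu_k<1$. Define

$$\boldsymbol w_k=\begin{pmatrix}1\\ \mu_k\\ \nu_k\end{pmatrix},\qquad \boldsymbol T_k=\begin{pmatrix}1&0&0\\ \mu_k^2&\gamma_k^2&0\\ \nu_k^2&2\eta_k^2&(1-\nu_k)^2\end{pmatrix}.$$

Empty sums are 0, and empty products are 1 or the identity matrix.

### 3.1. Moments by row

**Theorem 1.** *Let the $P_{kj}$, $1\le k<j\le d$, be mutually independent with $P_{kj}\sim F_k$, where each $F_k$ is a distribution on $(-1,1)$.*

*(a) For $1\le\ell<j\le d$,*

$$\big(1,\ \mathrm E(R_{\ell j}),\ \mathrm E(R_{\ell j}^2)\big)^\top=\boldsymbol T_1\cdots\boldsymbol T_{\ell-1}\boldsymbol w_\ell. \tag{3}$$

*(b) All correlations $R_{\ell j}$, $\ell<j$, have the same mean if and only if*

$$\mu_{\ell+1}=\frac{\mu_\ell(1-\mu_\ell)}{\gamma_\ell^2},\qquad 1\le\ell\le d-2. \tag{4}$$

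*(c) They have the same mean and the same second moment if and only if (4) holds and*

$$\nu_{\ell+1}=\frac{\nu_\ell(1-\nu_\ell)-2\eta_\ell^2\,\mu_{\ell+1}}{(1-\nu_\ell)^2},\qquad 1\le\ell\le d-2. \tag{5}$$

**Proof.** Fix $\ell<j$ and put $Z_k=R_{\ell j;1\ldots k-1}$, so that $Z_1=R_{\ell j}$ and $Z_\ell\sim F_\ell$. For $k<\ell$, write $X=P_{k\ell}$ and $Y=P_{kj}$. Then (2) reads

$$Z_k=XY+\sqrt{1-X^2}\sqrt{1-Y^2}\;Z_{k+1}.$$

By the same identity, $Z_{k+1}$ is a function of trees $k+1,\ldots,\ell$ only. Thus $X$, $Y$ and $Z_{k+1}$ are independent. Taking expectations of the identity and of its square,

$$\begin{aligned}\mathrm E(Z_k)&=\mu_k^2+\gamma_k^2\,\mathrm E(Z_{k+1}),\\ \mathrm E(Z_k^2)&=\nu_k^2+2\eta_k^2\,\mathrm E(Z_{k+1})+(1-\nu_k)^2\,\mathrm E(Z_{k+1}^2).\end{aligned} \tag{6}$$

So the step from $Z_{k+1}$ to $Z_k$ multiplies the moment vector by $\boldsymbol T_k$. This proves (a).

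By (a), the moment vectors of rows $\ell+1$ and $\ell$ differ by

$$\boldsymbol T_1\cdots\boldsymbol T_{\ell-1}\,(\boldsymbol T_\ell\boldsymbol w_{\ell+1}-\boldsymbol w_\ell). \tag{7}$$

The matrix in front is lower triangular with positive diagonal. Hence the first two, or all three, coordinates of (7) vanish exactly when the same coordinates of $\boldsymbol T_\ell\boldsymbol w_{\ell+1}-\boldsymbol w_\ell$ vanish. The first coordinate is always zero. Setting the second and third to zero gives (4) and (5). □

### 3.2. Explicit and algorithmic forms

The formulas of [5] are (3) written out. Put $m_{k\ell}=\mathrm E(Z_k)$. Iterating the first line of (6) gives

$$m_{k\ell}=\mu_\ell\prod_{s=k}^{\ell-1}\gamma_s^2+\sum_{i=k}^{\ell-1}\mu_i^2\prod_{s=k}^{i-1}\gamma_s^2,\qquad \mathrm E(R_{\ell j})=m_{1\ell}. \tag{8}$$

Iterating the second line gives

$$\mathrm E(R_{\ell j}^2)=\nu_\ell\prod_{t=1}^{\ell-1}(1-\nu_t)^2+\sum_{k=1}^{\ell-1}\big(\nu_k^2+2\eta_k^2\,m_{k+1,\ell}\big)\prod_{t=1}^{k-1}(1-\nu_t)^2. \tag{9}$$

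Eq. (8) with $k=1$ is the formula of [5, Section 3.1]. Eq. (9) is the general formula of [5, Section 3.2]: the two terms of $m_{k+1,\ell}$ in (8) produce the two cross-product sums there.

For computation, it suffices to keep the running product $\boldsymbol T_1\cdots\boldsymbol T_{\ell-1}$. Given the four expectations for each tree, this yields the moments of all rows in $O(d)$ arithmetic operations. It replaces the five-step scheme of [5, Section 3.3], which fills a triangular array with the numbers $m_{k+1,\ell}$.

### 3.3. Random permutation

Let $\boldsymbol R^\pi$ be obtained by applying a uniform random permutation, independent of $\boldsymbol R$, to the rows and columns. A given off-diagonal position receives each of the $d(d-1)/2$ correlations with equal probability, and $d-\ell$ of these are in row $\ell$ above the diagonal. Therefore, under the assumptions of Theorem 1 and for $i\ne j$,

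$$\big(1,\ \mathrm E(R^\pi_{ij}),\ \mathrm E\{(R^\pi_{ij})^2\}\big)^\top=\frac{2}{d(d-1)}\sum_{\ell=1}^{d-1}(d-\ell)\,\boldsymbol T_1\cdots\boldsymbol T_{\ell-1}\boldsymbol w_\ell .$$

This completes (A) and (B).

## 4. Keeping the first moment constant

For a random variable $X$ on $(-1,1)$, define $\mu,\nu,\gamma$ as in Section 3, and let

$$\kappa=(1-\mu)/\gamma^2.$$

Condition (4) is $\mu_{\ell+1}=\kappa_\ell\,\mu_\ell$. Nonzero means move away from zero if $\kappa_\ell>1$ and towards zero if $\kappa_\ell<1$. This section compares $\kappa$ with 1 in the two cases.

**Case 1. Support on $(-1,1)$.**

Here Beta$(a,b)$ is the distribution of $2W-1$, where $W$ is Beta$(a,b)$ on $(0,1)$. Its mean satisfies $1+\mu=2a/(a+b)$.

**Proposition 1.** *For every non-constant $X$ on $(-1,1)$, $\kappa>1/(1+\mu)$. In particular, for Beta$(a,b)$ on $(-1,1)$ with $0<a\le b$,*

$$\kappa>\frac{a+b}{2a}\ge1.$$

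**Proof.** Since $\mathrm{Var}\big(\sqrt{1-X^2}\big)\ge0$ and $\mathrm{Var}(X)>0$,

$$\gamma^2\le1-\nu<1-\mu^2=(1-\mu)(1+\mu).\qquad\square$$

The bound $(a+b)/(2a)$ is the one obtained in [5] from Gautschi's inequality. The argument is in the spirit of Wendel [10], who bounded ratios of gamma functions with Hölder's inequality. Applied directly to $X$, it needs neither the gamma function nor the Beta assumption.

**Case 2. Support on $(0,1)$.**

**Proposition 2.** *For Beta$(a,b)$ on $(0,1)$ with $a>0$ and $b\ge1$, $\kappa\le1$.*

**Proof.** Write $\sqrt{1-x^2}=(1-x)g(x)$, where $g(x)=\sqrt{(1+x)/(1-x)}$. The function $g$ is convex on $(0,1)$, because $g'(x)=g(x)/(1-x^2)$ is increasing there. The Beta$(a,b)$ density times $1-x$ equals the Beta$(a,b+1)$ density times $1-\mu=b/(a+b)$. Hence

$$\gamma=(1-\mu)\,\mathrm E\{g(W)\},\qquad W\sim\text{Beta}(a,b+1). \tag{10}$$

By Jensen's inequality, and then $b\ge1$,

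$$\frac{\gamma^2}{(1-\mu)^2}\ \ge\ g^2\Big(\frac a{a+b+1}\Big)=1+\frac{2a}{b+1}\ \ge\ 1+\frac ab=\frac1{1-\mu}.\qquad\square$$

**Corollary 1.** *Let $a>0$ and $b_1\ge1$. There is a sequence $b_1\le b_2\le\cdots$ such that, in every dimension, independent Beta$(a,b_\ell)$ partial correlations on $(0,1)$ in tree $\ell$ give positive correlations with common mean $a/(a+b_1)$.*

**Proof.** If $b_\ell\ge1$, then $\mu_{\ell+1}:=\kappa_\ell\mu_\ell$ lies in $(0,\mu_\ell]$ by Proposition 2. It therefore equals $a/(a+b_{\ell+1})$ for some $b_{\ell+1}\ge b_\ell\ge1$. The sequence defined in this way satisfies (4), so Theorem 1(b) applies. Positivity follows from (2). □

**Remark.** Proposition 2 of [5] states that $\kappa\le1$ for all $b$ beyond a threshold depending on $a$, and its proof gives the range $b(a+b)\ge(a+1)^2$. This range forces $b>1$, so Proposition 2 above contains it. It also forces $b(a+b)>a^2$, that is, $\mu<(\sqrt5-1)/2\approx0.618$. Corollary 1 reaches every mean $\mu\in(0,1)$, by taking $b_1=1$ and $a=\mu/(1-\mu)$.

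## 5. Keeping two moments constant with Beta distributions

Beta parameters that keep both moments constant are tabulated in [5, Section 5]. Theorem 1(c) gives them explicitly in terms of the four expectations of the preceding tree. Compute $(\mu,\nu)=(\mu_{\ell+1},\nu_{\ell+1})$ from (4) and (5), and invert the formulas for the Beta mean and variance.

- On $(-1,1)$, a Beta$(a,b)$ distribution with these moments exists if and only if $\mu^2<\nu<1$. Then $a+b=(1-\nu)/(\nu-\mu^2)$ and $a=(1+\mu)(a+b)/2$.
- On $(0,1)$, it exists if and only if $\mu^2<\nu<\mu$. Then $a+b=(\mu-\nu)/(\nu-\mu^2)$ and $a=\mu(a+b)$.

Two examples on $(-1,1)$ serve as checks. Weighting the density by $\sqrt{1-x^2}$ turns Beta$(a,b)$ into Beta$(a+\frac12,b+\frac12)$, so

$$\gamma=\frac{2B(a+\frac12,b+\frac12)}{B(a,b)},\qquad \eta=\gamma\,\frac{a-b}{a+b+1}.$$

The last denominator is misprinted as $a+b-1$ in [5, Section 2.3].

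If $a_\ell=b_\ell>1/2$, then $\mu_\ell=\eta_\ell=0$ and $\nu_\ell=1/(2a_\ell+1)$. Eq. (5) gives $\nu_{\ell+1}=1/(2a_\ell)$, so $a_{\ell+1}=b_{\ell+1}=a_\ell-1/2$. This is the LKJ rule of [4].

If $(a_1,b_1)=(8,5)$, then $(\mu_1,\nu_1,\gamma_1,\eta_1)\approx(0.23077,\,0.12088,\,0.93432,\,0.20021)$. Eqs. (4) and (5) give $(\mu_2,\nu_2)\approx(0.20335,\,0.11641)$. Hence $(a_2,b_2)\approx(7.083,\,4.689)$, in agreement with [5, Table 7].

## 6. Discussion

For independent C-vine partial correlations with one distribution per tree, both moment formulas and both matching conditions follow from the two lines of (6). The matching conditions involve only adjacent trees, because the earlier trees contribute the common invertible factor in (7).

The proof of Theorem 1(a) also applies to moments up to any order $n$. By the binomial theorem, $\boldsymbol T_k$ is replaced by the lower triangular matrix with entries

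$$\binom rq\Big[\mathrm E\big\{X^{r-q}(1-X^2)^{q/2}\big\}\Big]^2,\qquad 0\le q\le r\le n,\quad X\sim F_k,$$

and $\boldsymbol w_\ell$ is replaced by the vector of moments of $F_\ell$ of orders $0,\ldots,n$.

Independence between trees is essential in (6). The argument therefore does not apply to the acceptance–rejection algorithm of [5, Section 6], whose moments are studied there by simulation. The auxiliary results in the appendix of [5] are not treated here.

## Appendix. An auxiliary result for $b<1$

The values in [5, Table 3] indicate that $\kappa\le1$ also holds for some $b<1$. The accompanying discussion treats the set of such $b$, for fixed $a$, as a half-line. This is not part of Proposition 2 of [5] and is not used above, but we include a proof. It shows that Corollary 1 holds, with the same argument, whenever Beta$(a,b_1)$ has $\kappa\le1$.

**Proposition 3.** *Let $a>0$ and $0<b<c$. If $\kappa\le1$ for Beta$(a,b)$ on $(0,1)$, then $\kappa\le1$ for Beta$(a,c)$ on $(0,1)$.*

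**Proof.** Let $H(b)=[\mathrm E\{g(W)\}]^2$ with $W\sim\text{Beta}(a,b+1)$. Identity (10) holds for all $b>0$, and shows that $\kappa\le1$ is equivalent to $b\{H(b)-1\}\ge a$. It suffices to prove that $b\{H(b)-1\}\le c\{H(c)-1\}$.

Let $G_s$ denote a Gamma variable with shape $s$ and unit scale. We have $g^2(W)=1+2W/(1-W)$, and $W/(1-W)$ is distributed as a ratio $G_a/G_{b+1}$ of independent variables. Take $G_a$, $G_{c+1}$ and $U\sim\text{Beta}(b+1,c-b)$ independent. Then $UG_{c+1}$ is Gamma with shape $b+1$, and $\mathrm E(1/U)=c/b$. Put

$$V=2G_a/G_{c+1},\qquad \phi(t)=\big\{\mathrm E\sqrt{1+tV}\big\}^2,\quad t\ge0.$$

The function $\phi$ is finite because $\mathrm E(V)=2a/c$, and $H(c)=\phi(1)$. Jensen's inequality, conditionally on $V$, gives

$$H(b)=\big\{\mathrm E\sqrt{1+V/U}\big\}^2\le\phi(c/b).$$

If $V'$ is an independent copy of $V$, then $\phi(t)=\mathrm E\sqrt{(1+tV)(1+tV')}$. A geometric mean of positive affine functions is concave, so $\phi$ is concave. Since $\phi(0)=1$ and $c/b>1$,

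$$H(b)-1\le\phi(c/b)-1\le\frac cb\,\{\phi(1)-1\}=\frac cb\,\{H(c)-1\}.\qquad\square$$
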